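# Tracking Influential Nodes in Time-Decaying Networks in Square-Root Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a time-decaying interaction network, every arriving edge receives a lifetime and disappears when that lifetime ends. The task is to maintain $k$ nodes of nearly maximum influence spread. With mean lifetime $W$, the best known time per interaction is that of recomputation, $\tilde O(W)$. Under arbitrary deletions, the Strong Exponential Time Hypothesis (SETH) rules out any polynomial improvement over recomputation. We show that random lifetimes remove this barrier, and we determine by how much. With geometric lifetimes, a $(1-1/e-\epsilon)$-approximate solution can be maintained in $\tilde O(\sqrt W)$ expected amortized time, for every interaction stream and every $k$. More generally, if no lifetime has probability above $1/s$, the time is $\tilde O(W/\sqrt s)$. Under SETH, the exponent is optimal for every constant approximation ratio, along a family of distributions that runs from geometric decay to sliding windows. The algorithm rests on a general reduction from time-decaying to addition-only networks, which also applies to directed reachability and flows.

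## I. Introduction

Influence maximization (IM) asks for $k$ nodes from which a cascade reaches as much of a network as possible [2]. The interactions that reveal influence grow stale, so the answer has to be revised continually. Zhao, Shang, Wang, Lui and Zhang [1] introduced the *time-decaying dynamic interaction network* (TDN) for this purpose. Each interaction becomes an edge with a lifetime, and the user chooses how lifetimes are assigned. Equal lifetimes give a sliding window. Geometric lifetimes, used in truncated form in all of their experiments, give smooth forgetting. They argued that smooth forgetting yields more stable solutions, and they designed tracking algorithms with ratios $1/2-\epsilon$ and $1/3-\epsilon$.

**Update time challenge.** The algorithms of [1] economize on evaluations of the influence spread. However, one evaluation may search the whole network, which has about $W$ edges when the mean lifetime is $W$. Static IM can now be solved from scratch in nearly that time [4], [5]. Peng [3] gave a fast algorithm for networks that only grow. He also proved that, under SETH, arbitrary deletions force almost linear update time. It has therefore been unclear whether influential nodes in a TDN can be *tracked* any faster than they can be *recomputed*.

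**Present work: exploiting random lifetimes.** The answer depends on the lifetime distribution. The following example suggests the right scale.

*Example 1.* Suppose a stream tries to switch a large cascade on and off as often as possible. In a sliding window, it knows exactly when each edge expires, so it can arrange a switch every few steps. With geometric lifetimes, one edge lasts for about $W$ steps. A path of $\ell$ edges breaks sooner, after about $W/\ell$ steps, but takes $\ell$ steps to build. Such paths give one switch in about $\max\{\ell,W/\ell\}\ge\sqrt W$ steps.

We prove that no construction does much better than these paths, and that an algorithm can confine its expensive work to the switches. Table I lists the resulting bounds.

**Table I.** Amortized time per interaction. The upper bounds have ratio $1-1/e-\epsilon$ for all $k$. The lower bounds assume SETH and hold for $k=1$ and any constant ratio.

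| Lifetimes (mean $W$) | Upper bound | Lower bound |
|---|---|---|
| Sliding window | $\tilde O(W)$ (recomputation) | $W^{1-o(1)}$ |
| $(W-s)+\mathrm{Geo}(1/s)$ | $\tilde O(W/\sqrt s)$ | $W^{1-o(1)}/\sqrt s$ |
| Geometric | $\tilde O(\sqrt W)$ | $W^{1/2-o(1)}$ |
| Geometric, paths of at most $d\le\sqrt W$ edges | $\tilde O(d)$ | $d\,W^{-o(1)}$ |

**Contributions.**

- We design SieveLP, which detects when the linear relaxation of IM crosses a threshold in a growing network. Its amortized time is polylogarithmic (§III).
- We design BlockSplit, which turns such a detector for *any* monotone quantity into an algorithm for TDNs. For IM, it gives to our knowledge the first update time polynomially below recomputation. Its ratio improves on [1] and matches the limit for static networks [6] (§IV).
- We prove matching conditional lower bounds. In particular, geometric decay is polynomially cheaper to track than a sliding window with the same mean lifetime (§V).

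Longer proofs follow the references.

## II. Preliminaries and Problem Formulation

### A. Networks with Random Lifetimes

A stream consists of directed edges $e_1,\dots,e_N$, where $e_\tau$ arrives at time $\tau$. Parallel edges are allowed. The stream is arbitrary but fixed in advance. On arrival, $e_\tau$ receives a lifetime $l_\tau$, drawn independently from a distribution $\mathcal D$ on the positive integers and shown to the algorithm.

**Definition 1 (Snapshots).** For integers $t,h$, let
$$G(t,h)\triangleq\{e_\tau:\ \tau\le t,\ \tau+l_\tau>h\}.$$
The TDN at time $t$ is $G_t\triangleq G(t,t)$.

We identify a graph with its edges, and its nodes are their endpoints. The graph $G(t,h)$ grows with $t$ and shrinks with $h$.

**Definition 2 (Mean and spread).** The *mean* of $\mathcal D$ is $W\triangleq\mathbb E[l]$. Its *spread* is $s\triangleq 1/\max_a\Pr[l=a]$.

Since $\Pr[l>j]\ge1-j/s$, we always have $1\le s\le2W$.

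*Example 2.* Let $\mathrm{Geo}(p)$ be the geometric distribution on $\{1,2,\dots\}$. For an integer $s\le W$, the lifetime $(W-s)+\mathrm{Geo}(1/s)$ has mean $W$ and spread $s$. It is a sliding window for $s=1$ and geometric for $s=W$. The truncated geometric lifetimes of [1] have $s=\Theta(W)$.

### B. Influence Spread

We use the independent cascade model [2]. Each edge $e$ carries a probability $\rho_e$ and is *live* with that probability, independently of everything else. The model of [1] is the case $\rho_e=1$. For a node $v$ of a graph $H$, let $P_H(v)$ be the random set of nodes that reach $v$ along live edges, including $v$ itself.

**Definition 3 (Fractional influence).** For a nonnegative vector $y$ on nodes, write $y(P)=\sum_{u\in P}y_u$ and let
$$F_H(y)\triangleq\sum_{v}\mathbb E\min\{1,y(P_H(v))\},\qquad \Phi_k(H)\triangleq\max_{\|y\|_1\le k}F_H(y).$$
The influence spread of a set $S$ is $f_H(S)\triangleq F_H(\mathbf 1_S)$.

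The quantity $\Phi_k$ is the usual linear relaxation of maximum coverage [8]. It cannot decrease when edges are added, and it is at least $f_H(S)$ whenever $|S|\le k$.

### C. Problem Formulation

**Problem 1.** At every time $t$, maintain a set $S_t$ of at most $k$ nodes with $f_{G_t}(S_t)\ge\alpha\max_{|S|\le k}f_{G_t}(S)$. We call $\alpha$ the *ratio*.

**Remarks.**

- We count all computation, including evaluations of $f$. *Update time* means expected total time divided by $N$. The expectation is over the lifetimes and the algorithm's coins.
- We assume $N\ge W$ and $1/N\le\epsilon\le1$. The notation $\tilde O$ hides factors polynomial in $\log N$ and $1/\epsilon$.
- "With high probability" (w.h.p.) means with probability $1-N^{-c}$, for any constant $c$ of our choice.

## III. A Basic Approach

We first treat networks in which nothing expires. We then use the result to hold one solution fixed over an interval of a TDN.

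Call $\Phi$ a *monotone quantity* if $\Phi(\emptyset)=0$, adding edges never decreases $\Phi$, and its values lie in $\{0\}\cup[1,U]$ with $U=N^{O(1)}$. For example, $\Phi_k$ is one with $U=2N$.

**Definition 4 (Sieve).** An *$\epsilon$-sieve* for $\Phi$ takes a threshold $V\ge1$ and a bound $m\in[W,4N]$. It reads at most $m$ edges, one at a time, and after any edge it may *fire* and halt. Let $H$ be the edges read so far. For every fixed input, the following hold w.h.p.:

- **S1.** While the sieve has not fired, $\Phi(H)<V$.
- **S2.** When it fires, $\Phi(H)\ge V/(1+\epsilon)$.

The sieve has *cost* $\kappa$ if its expected total time is at most $\kappa m$.

The narrow gap between S1 and S2 is essential in §IV. The optimum of IM cannot be efficiently approximated so closely unless $\mathrm{NP}\subseteq\mathrm{BPP}$ [6]. This is why we track its relaxation $\Phi_k$.

### A. SieveLP: Detecting Thresholds in Addition-Only Networks

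SieveLP samples reverse-reachable sets [7], using independent sampling at each node as in [3]. It cuts searches short with reserved random seeds, an idea we take from Zhang's static algorithm [5]. It then solves the relaxation on the samples with a system of counters.

Replace $k$ by $\min\{k,2m\}$, which does not change the problem. For a large constant $C$, set
$$\eta=\frac1{\lceil10/\epsilon\rceil},\quad M=\frac1\eta,\quad J=\frac1{\eta^2},\quad r=\lfloor\eta k\rfloor,\quad\lambda=\frac{Ck\log N}{\eta^4V}.$$
If $\lambda>1$, round it up to an integer. Let $K=(1-\eta)\lambda V$.

**Samples.** When a node first appears, it becomes the root of $\lambda$ samples if $\lambda>1$. Otherwise it becomes the root of one sample with probability $\lambda$. Each sample $x$ has its own live-edge coins, and $P_H(x)$ denotes the set of nodes that reach its root under these coins. The sample runs a backward search, which examines every edge entering a node it has reached. The search is extended as new edges arrive.

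**Reserved seeds.** Draw $r$ positions independently and uniformly from $\{1,\dots,m\}$, and *mark* the edges that arrive in these positions. Let $R$ be the set of heads of the marked edges read so far. A search *stops* permanently when it is about to examine a marked edge. Thus the stopped samples are exactly those for which $P_H(x)$ meets $R$. For every other sample, $P_H(x)$ is known explicitly.

**Counters.** Sample $x$ has a counter $z_x\in\{0,\dots,M\}$ and a weight $w_x=1-z_x/M$. The counter starts at $0$ and is fixed at $M$ once $x$ stops. Define
$$\mathrm{score}(u)=\sum_{x:\,u\in P_H(x)}w_x,\qquad Z=\sum_x(1-w_x).$$

> **Algorithm 1: SieveLP.** For each arriving edge:
> 1. Create the new samples and extend all searches.
> 2. While some node $u$ satisfies $k\cdot\mathrm{score}(u)+Z\ge K$:
>    - *Pick* $u$: increment $z_x$ for every $x$ with $u\in P_H(x)$ and $z_x<M$. A node may be picked repeatedly.
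>    - After every $k$ picks, end a *round*: decrement every positive counter of an unstopped sample.
>    - After $J$ rounds, start from $R$ and greedily add $k-r$ nodes to cover the most samples. Return this set $S$ and fire.

**Theorem 1.** *SieveLP is an $\epsilon$-sieve for $\Phi_k$ with cost $O(\epsilon^{-7}\log^2N)$. W.h.p., when it fires, $f_H(S)\ge(1-1/e-\epsilon)V$.*

### B. Hold: Using a Sieve as a Building Block

Between times $t$ and $b$, the TDN lies between two simpler graphs:
$$G(t,b)\subseteq G_{t'}\subseteq G(t',t)\qquad(t\le t'\le b).\tag{1}$$
The left graph is known at time $t$, and the right graph only grows with $t'$. Procedure Hold computes a solution on the left graph and monitors the right one. All of its sieves use fresh coins and $m=|G_t|+\lceil2W\rceil$, which suffices when $b-t\le2W$.

> **Algorithm 2: Hold$(t,b)$.**
> 1. Run sieves on $G(t,b)$ with thresholds $1,(1+\epsilon),(1+\epsilon)^2,\dots$, until one does not fire or its threshold exceeds $(1+\epsilon)U$. Call that threshold $V_0$.
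> 2. If $V_0>1$, let $\hat\Phi=V_0$, let $S$ be the set returned by the preceding sieve, and let $V_1=(1+\epsilon)^2V_0$. Otherwise let $\hat\Phi=0$, $S=\emptyset$ and $V_1=1$.
> 3. Start a sieve with threshold $V_1$, called the *watcher*. Feed it $G_t$ and then each new edge, ignoring expirations. Output $(\hat\Phi,S)$ at each step through $b$, quitting as soon as the watcher fires.

For a general quantity $\Phi$, only $\hat\Phi$ is output.

**Theorem 2.** *Suppose that no sieve errs.*

*(i) Whenever Hold produces an output at time $t'$, $\hat\Phi$ is within a factor $(1+\epsilon)^2$ of $\Phi(G_{t'})$. With SieveLP, the set $S$ has ratio $1-1/e-4\epsilon$.*

*(ii) If the watcher fires at time $t'$, then $\Phi(G(t',t))\ge\max\{1,(1+\epsilon)\Phi(G(t,b))\}$.*

*Proof.* By S1, $\Phi(G(t,b))<V_0$. At time $t'$ the watcher has read $G(t',t)$.

Suppose $V_0=1$. Then $\Phi(G(t,b))=0$, and the watcher fires exactly when $\Phi(G(t',t))\ge1$. Both claims follow from (1).

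Suppose $V_0>1$. By S2, $\Phi(G(t,b))\ge V_0/(1+\epsilon)^2$. Before the watcher fires, $\Phi(G(t',t))<(1+\epsilon)^2V_0$. With (1), these bounds give the estimate in (i). Theorem 1 gives $f_{G_{t'}}(S)\ge(1-1/e-\epsilon)V_0/(1+\epsilon)$, so the ratio is at least $(1-1/e-\epsilon)/(1+\epsilon)^3\ge1-1/e-4\epsilon$. When the watcher fires, S2 gives $\Phi(G(t',t))\ge(1+\epsilon)V_0$, which proves (ii). ∎

**Remark.** By (ii), the watcher of Hold$(t,t)$ does not fire. Calling Hold$(t,t)$ at every step is therefore correct, but amounts to recomputation.

## IV. BlockSplit: Improving Efficiency Using Random Lifetimes

### A. Basic Idea

We call Hold on long intervals and halve an interval only when its watcher fires. By Theorem 2, a firing shows that $\Phi$ differs noticeably between the two sides of (1). The difference may come from arrivals or from expirations.

The stream controls the arrivals, but their contribution telescopes, because $\Phi$ can rise repeatedly only if it also falls. Falls come from expirations. With random lifetimes, $G(t,h)$ and $G(t,h+1)$ have nearly the same distribution, so every bounded function has nearly the same expectation on both. For a monotone quantity, this means that it rarely falls.

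### B. Algorithm Description

Let $\Delta_0$ be the power of two in $[W,2W)$. A *block* is an interval $(i\Delta,(i+1)\Delta]$, where $\Delta\le\Delta_0$ is a power of two. Pad the stream with empty steps to a length $N'\le3N$ divisible by $\Delta_0$.

> **Algorithm 3: BlockSplit.** For each block $(a,b]$ of length $\Delta_0$ in turn, call Track$((a,b],a+1)$.
>
> **Procedure Track$((a,b],t)$.** Run Hold$(t,b)$. If its watcher fires at time $t'$ and $b-a>1$, *split* the block at $c=(a+b)/2$:
> - If $t'\le c$, call Track$((a,c],t')$ and then Track$((c,b],c+1)$.
> - Otherwise, call Track$((c,b],t')$.

### C. Algorithm Analysis

Let $\Psi(t,h)\triangleq\ln(1+\Phi(G(t,h)))$. Define the *drift*
$$\delta\triangleq\max_{t,h}\frac{\mathbb E[\Psi(t,h)-\Psi(t,h+1)]}{\ln(1+U)}.$$

**Theorem 3.** *Let $\Phi$ be a monotone quantity with an $\epsilon$-sieve of cost $\kappa\ge1$. W.h.p., BlockSplit gives an output satisfying Theorem 2(i) at every step. It calls Hold $\tilde O(N(\delta+1/W))$ times in expectation, and its update time is $\tilde O(\kappa(1+W\delta))$.*

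**Theorem 4.** *(i) For every monotone quantity, stream and lifetime distribution, $\delta=O\big(\sqrt{\log(2s)/s}\big)$.*

*(ii) Suppose that $\Phi=\Phi_k$, lifetimes are geometric, and no simple directed path in the stream has more than $d\ge1$ edges. Then $\delta\le d/W$.*

Combining Theorems 1, 3 and 4, with $\epsilon/4$ in place of $\epsilon$, gives the main result.

**Theorem 5.** *For every stream, budget $k$, and lifetime distribution with mean $W$ and spread $s$, BlockSplit solves Problem 1 with ratio $1-1/e-\epsilon$, at all steps simultaneously w.h.p. Its update time is*
$$\tilde O(W/\sqrt s).$$
*For geometric lifetimes this is $\tilde O(\sqrt W)$. It improves to $\tilde O(\min\{d,\sqrt W\})$ if no simple directed path in the stream has more than $d$ edges.*

**Remarks.**

- The solution changes only when Hold is called. For geometric lifetimes this happens $\tilde O(N/\sqrt W)$ times in expectation, which quantifies the stability sought in [1].
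- The algorithm need not know $s$ or $d$. The user–place check-in networks of [1] have $d=1$, so their update time is polylogarithmic.

The reduction also applies to exact problems. Fix two terminals, a positive flow value and a cost bound. Give edges positive integer capacities and nonnegative integer costs of size $W^{O(1)}$. The *flow question* asks whether the given value can be routed within the cost bound. It includes directed reachability between the terminals, as well as distance and maximum-flow thresholds.

**Corollary 1.** *For $N=W^{O(1)}$, the answer to the flow question on $G_t$ can be maintained exactly in update time $W^{1+o(1)}/\sqrt s$. This holds even if a lifetime is revealed only when the edge expires.*

*Proof.* The flow question can be decided deterministically in $m^{1+o(1)}$ total time under $m$ insertions [13, Thm. 1.4], and also under deletions from an $m$-edge graph [14]. Let $\Phi\in\{0,1\}$ be its answer.

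In place of Hold, run the deletion algorithm on $G(t,t')$ and the insertion algorithm on $G(t',t)$ as $t'$ advances. Neither needs future expirations. Since $G(t,t')\subseteq G_{t'}\subseteq G(t',t)$, a common answer is correct. Split the block when the answers differ, which cannot happen at $t'=t$. At a split, $\Phi(G(t,b))=0$ and $\Phi(G(t',t))=1$, so Theorem 2(ii) holds. The proof of Theorem 3 now applies with $\kappa=W^{o(1)}$, and Theorem 4(i) finishes the argument. ∎

## V. Lower Bounds

We assume SETH for randomized algorithms and use the following result.

**Lemma 1 ([15, Thm. 1.3]).** *Let $\mathcal A,\mathcal B$ be collections of $n$ subsets of $\{1,\dots,D\}$, where $D=n^{o(1)}$ and all sets in $\mathcal B$ have size $g$. Under SETH, for any constant $\beta>0$, no $O(n^{2-\beta})$-time algorithm distinguishes these cases:*

- *Yes: $B\subseteq A$ for some $A\in\mathcal A$ and $B\in\mathcal B$.*
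- *No: $|A\cap B|\le g/2^{(\log n)^{1-o(1)}}$ for all such pairs.*

Peng [3] reduces this problem to fully dynamic IM. A reduction to TDNs cannot choose its deletions, so we encode each set in $\mathcal B$ with the paths of Example 1. They are short enough to survive until they are needed, and long enough to break before the next set is presented.

**Theorem 6.** *Assume SETH, and fix constants $\alpha\in(0,1]$ and $\beta>0$. Consider algorithms for Problem 1 with $k=1$, all $\rho_e=1$ and $N=2W$ that attain ratio $\alpha$ with probability at least $2/3$ at each fixed step.*

*(i) Fix $c\in[0,1]$ and let $s=\lceil W^c\rceil$. For lifetimes $(W-s)+\mathrm{Geo}(1/s)$, no such algorithm has update time $O(W^{1-\beta}/\sqrt s)$.*

*(ii) Fix $\theta\in(0,1/2]$ and let $d=W^\theta$. For geometric lifetimes and streams whose simple directed paths have at most $d$ edges, no such algorithm has update time $O(dW^{-\beta})$.*

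## VI. Related Work

**IM over Dynamic Networks.** Ohsaka et al. [18] update reverse-reachable sets under insertions and deletions, without a sublinear time guarantee. The algorithms of [1] spend up to linear time on each evaluation of $f$. Peng [3] obtains ratio $1-1/e-\epsilon$ in $\tilde O(k)$ amortized time without deletions. Seddighin [4] and Zhang [5] remove the factor $k$ for static networks. SieveLP borrows from [3] and [5] as described in §III. Its counters adapt the drift analysis of queues [10], and partially dynamic algorithms for explicit packing and covering programs appear in [9].

**Streams with Expiring Items.** Submodular maximization has been studied over sliding windows [19] and with arbitrary lifetimes [20]. Blank et al. [21] study a general expiration model. These works concern memory or oracle calls, whereas we store the network and bound the full running time.

**Reductions to Addition-Only Algorithms.** Known or predicted deletion times allow reductions to insertion-only algorithms with *worst-case* update bounds [16], [17]. Peng and Rubinstein [16] show that amortized bounds do not suffice for such a black-box reduction. BlockSplit also divides time recursively, but it accepts amortized algorithms by using monotonicity and random lifetimes. In average-case models such as [22] the updates themselves are random, whereas our insertions are arbitrary.

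**Sharp Thresholds.** The square root in Theorem 4(i) is a classical limit on how quickly an event can respond to a change in many independent probabilities. It appears in the work of Moore and Shannon on relay networks [11] and of Chayes et al. on disordered systems [12]. We apply it to the passage of time.

## VII. Conclusion

The lifetime distribution of a TDN governs the cost of tracking its influential nodes. Geometric decay reduces the update time from about $W$ to about $\sqrt W$, and under SETH both exponents are tight. The upper bound $\tilde O(W/\sqrt s)$ holds for every distribution, while the matching lower bound is proved for the family in Example 2. Exact exponents for other distributions remain open, as do non-amortized bounds and streams that react to expirations.

## Proof of Theorem 1

Fix the input. Let $H^*$ be its first prefix with $\Phi_k\ge V$, or the whole input if there is none. Adding an edge $(u,v)$ to $H$ can change $P_H(\cdot)$ only at $u$, at $v$, and at nodes that $v$ already reaches. It therefore raises $\Phi_k(H)$ by at most $f_H(\{v\})+2\le\Phi_k(H)+2$. Hence
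$$\Phi_k(H^*)\le2V+2\le4V.$$

**Sampling.** Let $\hat F_H(y)=\sum_x\min\{1,y(P_H(x))\}$. This is a sum of independent $[0,1]$ variables with total mean $\lambda F_H(y)$.

Let $\mathcal Y$ contain one optimal vector $y^*$ for $H^*$, together with all vectors $y_0/(J+M)+\mathbf 1_S$. Here $y_0$ is the multiplicity vector of a multiset of at most $kJ$ nodes of $H^*$, and $S$ is a set of at most $k$ such nodes. Then $|\mathcal Y|\le(2m+1)^{k(J+1)}+1$.

Every $y\in\mathcal Y$ has mass at most $2k$, so $F_H(y)\le2F_H(y/2)\le8V$ for each prefix $H\subseteq H^*$. By the Chernoff bound,
$$|\hat F_H(y)-\lambda F_H(y)|\le\eta\lambda V\tag{2}$$
fails with probability at most $2\exp(-\eta^2\lambda V/24)$. Since $\eta^2\lambda V\ge CkJ\log N$, w.h.p. (2) holds for all these $H$ and $y$ simultaneously. We assume this when proving correctness.

**Property S1.** For $w\in[0,1]$ and $c\ge0$, we have $\min\{1,c\}\le(1-w)+wc$. If the loop in step 2 ends without firing, then every $y$ of mass at most $k$ satisfies
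$$\hat F_H(y)\le Z+k\max_u\mathrm{score}(u)<K.$$
If $\Phi_k(H^*)\ge V$, however, (2) gives $\hat F_{H^*}(y^*)\ge K$. So in that case the sieve fires no later than $H^*$, which proves S1.

**Property S2.** Consider the potential
$$\Gamma=\sum_x\sum_{i=0}^{z_x-1}(1-i/M)\le\sum_xz_x.$$
Let $Z_j$ be the value of $Z$ just before the decrements of round $j$, and let $n_j$ be the number of positive counters at that moment.

A pick of $u$ raises $\Gamma$ by $\mathrm{score}(u)\ge(K-Z)/k$. Since $Z$ does not decrease within a round, the picks of round $j$ raise $\Gamma$ by at least $K-Z_j$. Stopping a sample can only raise $\Gamma$. Decrementing $z_x$ lowers $\Gamma$ by $w_x+\eta$. Because $Z_j=\sum_{x:z_x>0}(1-w_x)$, the net increase in round $j$ is at least
$$K-\sum_{x:z_x>0}\big[(1-w_x)+(w_x+\eta)\big]=K-(1+\eta)n_j.$$

Let $a_x$ be the number of rounds $j$ in which $x$ is counted in $n_j$. Summing over the $J$ rounds gives, at the time of firing,
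$$(1+\eta)\sum_x(a_x+z_x)\ge JK.$$
Let $y_0$ count the picks of each node, and put $y=y_0/(J+M)+\mathbf 1_R\in\mathcal Y$. Every sample has $a_x+z_x\le J+M$. A stopped sample contributes $1$ to $\hat F_H(y)$. For an unstopped sample, $a_x+z_x$ is its number of increments, which is at most $y_0(P_H(x))$. Therefore
$$\hat F_H(y)\ge\frac{\sum_x(a_x+z_x)}{J+M}\ge\frac K{(1+\eta)^2}\ge(1-3\eta)\lambda V.\tag{3}$$
By (2), $F_H(y)\ge(1-4\eta)V$. The mass of $y$ is at most $(1+\eta)k$, so $\Phi_k(H)\ge(1-5\eta)V\ge V/(1+\epsilon)$.

**The returned set.** Let $T\supseteq R$. Each sample not covered by $T$ contributes at most $y_0(P_H(x))/(J+M)$ to $\hat F_H(y)$, and $y_0/(J+M)$ has mass at most $k$. So some node covers at least $(\hat F_H(y)-\hat F_H(\mathbf 1_T))/k$ further samples. After $k-r\ge(1-\eta)k$ greedy steps,
$$\hat F_H(\mathbf 1_S)\ge(1-e^{-(1-\eta)})\hat F_H(y)\ge(1-1/e-\eta)\hat F_H(y).$$
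Together with (2) and (3), this gives $f_H(S)\ge(1-1/e-5\eta)V$.

**Running time.** We first bound the work through $H^*$, without conditioning on (2). Fix a sample and its coins. Ignoring marks, its search would examine some number $c_x\le m$ of distinct edges, in an order independent of the marks. The expected number that it actually examines is at most
$$\sum_{j=1}^{c_x}\Big(1-\frac jm\Big)^r\le\frac m{r+1}\Big[1-\Big(1-\frac{c_x}m\Big)^{r+1}\Big].$$
The bracket is the probability that $r+1$ random positions include one of these $c_x$ edges. In that event, the heads of the chosen edges of $H^*$ meet $P_{H^*}(x)$. Since $r+1\le k$, the expected sum of the brackets over all samples is at most $\lambda\Phi_k(H^*)\le4\lambda V$. Since $r+1>\eta k$, the expected number of examinations is $O(m\eta^{-5}\log N)$.

The expected number of samples is $O(m\eta^{-4}\log N)$. For $V\ge k$, this follows from $\lambda=O(\eta^{-4}\log N)$. For $V<k$, a graph with $\Phi_k<V$ has fewer than $V$ nodes. Then $H^*$ has at most $3V$ nodes, and $3\lambda V=O(k\eta^{-4}\log N)$ with $k\le2m$.

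It follows that the number $Y$ of discovered pairs $(u,x)$ with $u\in P_H(x)$ has expectation $O(m\eta^{-5}\log N)$. Keep the scores in a heap. For each node, keep a list of the unstopped samples that have reached it, and a list of those with $z_x<M$.

Each counter changes at most $2J+M+1$ times, and each change updates the nodes discovered by that sample. A pick touches only counters that it changes. Hence all searches, picks, rounds and greedy steps take $O(J(Y+m)\log N)$ time, with expectation $O(m\epsilon^{-7}\log^2N)$.

The sieve continues past $H^*$ only if (2) fails. It always runs in time $N^{O(1)}$, so this event contributes negligibly when $C$ is large. ∎

## Proof of Theorem 3

Each block is entered at most once, so there are at most $6N$ calls. Each call runs $\tilde O(1)$ sieves. Given the lifetimes and earlier coins, the input of a sieve is fixed and independent of its own coins. By a union bound, w.h.p. no sieve errs. In that case no watcher fires in a block of length one, so every step receives an output satisfying Theorem 2(i).

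Call a block $(a,b]$ *unstable* if $\Psi(b,a)-\Psi(a,b)\ge\epsilon/4$. This depends only on the stream and the lifetimes. Suppose no sieve errs, and the block is entered at time $t$ and split at time $t'$. We have $G(a,b)\subseteq G(t,b)$ and $G(t',t)\subseteq G(b,a)$. Theorem 2(ii) then gives
$$\Phi(G(b,a))\ge\max\{1,(1+\epsilon)\Phi(G(a,b))\}.$$
Consequently,
$$\Psi(b,a)-\Psi(a,b)\ge\ln\frac2{1+1/(1+\epsilon)}\ge\frac\epsilon4,$$
so the block is unstable.

Fix a block length $\Delta$ and let $n=N'/\Delta$. Since $\Psi(0,\Delta)=0$, regrouping terms by their first argument gives
$$\sum_{i=0}^{n-1}\big[\Psi((i+1)\Delta,i\Delta)-\Psi(i\Delta,(i+1)\Delta)\big]=\Psi(N',N'-\Delta)+\sum_{i=1}^{n-1}\big[\Psi(i\Delta,(i-1)\Delta)-\Psi(i\Delta,(i+1)\Delta)\big].$$
Each bracket on the right has expectation at most $2\Delta\delta\ln(1+U)$. Each bracket on the left is nonnegative, and is at least $\epsilon/4$ if its block is unstable. So the expected number of unstable blocks of length $\Delta$ is at most
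$$4\epsilon^{-1}(1+6N\delta)\ln(1+U).$$

There are $O(\log N)$ lengths and $O(N/W)$ top-level blocks, and each split causes at most two calls. Sieve errors add at most $6N\cdot N^{-c}$ calls in expectation. Since $N\ge W$, the expected number of calls is $\tilde O(N(\delta+1/W))$.

Given the lifetimes and the past, a call at time $t$ takes expected time $\tilde O(\kappa(|G_t|+W))$. The size $|G_t|$ is a sum of independent indicators with total mean at most $W$. It is therefore $O(W+\log N)$ for all $t$ w.h.p., and it is always at most $N$. Maintaining $G_t$ with a heap of expiration times costs $O(\log N)$ amortized time. Multiplying the number of calls by their cost and dividing by $N$ proves the bound. ∎

## Proof of Theorem 4

**Part (i).** Let $q(a)=\Pr[l>a]$ and $\pi(a)=q(a)-q(a+1)\le1/s$. For $\tau\le t$, put $a=h-\tau$. Edge $e_\tau$ belongs to $G(t,h)$ with probability $q(a)$ and to $G(t,h+1)$ with probability $q(a+1)$. Different edges are independent and have different values of $a$. Since $0\le\Psi\le\ln(1+U)$, it suffices to bound the total variation distance between these two product distributions.

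The coordinates with $q(a)>1-1/s$ have $\sum\pi(a)\le2/s$, and those with $q(a)<1/s$ have $\sum\pi(a)\le1/s$. Coupling coordinate by coordinate, they contribute at most $3/s$ to the distance.

On the remaining coordinates, $1/s\le q(a)\le1-1/s$. Bounding each Kullback–Leibler divergence by the corresponding $\chi^2$ divergence, their total divergence is at most
$$\sum_a\frac{\pi(a)^2}{q(a)(1-q(a))}\le\frac1s\sum_a\Big(\frac{\pi(a)}{q(a)}+\frac{\pi(a)}{1-q(a)}\Big).$$
The first terms sum to at most $\int_0^1dx/\max\{x,1/s\}=1+\ln s$. On these coordinates $1-q(a+1)\le2(1-q(a))$, so the second terms sum to at most $2\int_{1/s}^1dx/x=2\ln s$. Pinsker's inequality yields
$$\delta\le\frac3s+\sqrt{\frac{1+3\ln s}{2s}}.$$

**Part (ii).** Condition on $H=G(t,h)\ne\emptyset$, and write $H'=G(t,h+1)$. By memorylessness, each edge of $H$ is missing from $H'$ with probability at most $1/W$.

Let $y$ be optimal for $H$. Fix the live edges and a node $v$. Choose $0\le y'\le y$, supported on $P_H(v)$, with mass $\min\{1,y(P_H(v))\}$. For each $u\in P_H(v)$, fix a live simple path from $u$ to $v$; if $u=v$, fix one edge incident to $v$ instead. These edges all survive with probability at least $1-d/W$, and then $u\in P_{H'}(v)$.

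The surviving mass of $y'$ is a lower bound on $\min\{1,y(P_{H'}(v))\}$. Summing over $v$ and averaging gives
$$\mathbb E\,\Phi_k(H')\ge(1-d/W)\Phi_k(H).$$
By concavity, $\ln(1+\Phi_k(H'))\ge\frac{\Phi_k(H')}{\Phi_k(H)}\ln(1+\Phi_k(H))$. Hence the expected decrease of $\Psi$ is at most $(d/W)\ln(1+U)$. ∎

## Proof of Theorem 6

In part (i), put $d=\sqrt s$. In part (ii), put $s=W$. In both cases $1\le d\le\sqrt s$, and the update time to be excluded is $O((Wd/s)W^{-\beta})$. Also, $Wd/s=\Theta(W^\mu)$ for a constant $\mu>0$. Decreasing $\beta$ only strengthens the claim, so assume $\beta\le\mu/2$. Let $\gamma=\beta/10$.

Take an instance of Lemma 1 with $n=W$. Replacing each universe element by $\lceil\log W\rceil$ copies ensures that $g\to\infty$. Set
$$T=\lceil W^{1-\gamma}\rceil,\qquad L=\lfloor T/D\rfloor,\qquad\ell=\lceil dW^{-\gamma}\rceil,\qquad\Lambda=\lceil(s/d)W^{2\gamma}\rceil,\qquad Q=\lfloor T/\Lambda\rfloor.$$
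Then $Q\to\infty$, and $D^2\ell=o(\Lambda)$ because $s/d\ge d$. Divide $\mathcal A$ into groups of at most $L$ sets and $\mathcal B$ into groups of at most $Q$ sets. For each pair of groups, run the supposed algorithm on the following stream.

**The graph.** There is a node for each set $A$ in the first group. For each $i\le D$, there are nodes $c_i$ and $z_i$. The edges are of three kinds.

- *Base edges* go from $A$ to $c_i$ for each $i\in A$, and from each $z_i$ to $L$ private leaves. There are at most $2T$ of them.
- For the $j$-th set $B_j$ in the second group and each $i\in B_j$, a *chain* of $\ell$ edges runs through $\ell$ fresh nodes and ends at $z_i$.
- For each such chain, a *trigger* edge goes from $c_i$ to its first node.

There are at most $QD\ell\le L$ chain nodes in total. Every path has at most $\ell+3$ edges, which is at most $d$ in part (ii) for large $W$.

**The schedule.** Write $w=W-s$ and $\Lambda'=3D\ell=o(\Lambda)$. For $0\le j\le Q$, let
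$$\tau_j=6T+j\Lambda,\qquad t_j=\tau_j+\max\{w,\Lambda'\}.$$
Insert the edges as follows.

- Base edges arrive in $(t_0-6T,t_0]$, at steps congruent to $0$ modulo $3$.
- The chains of $B_j$ arrive in $(\tau_j,\tau_j+\Lambda']$, at steps congruent to $1$.
- The triggers of $B_j$ arrive in $(t_j-3D,t_j]$, at steps congruent to $2$.

Fill all unused steps up to $2W\ge t_Q$ with edges between fresh pairs of nodes. The stream does not depend on the lifetimes, which are drawn from the prescribed distribution.

At each time $t_j$ with $j\ge1$, read the algorithm's output. Accept if it is a set $A$ with $|A\cap B_j|\ge\alpha g/4$, which can be checked in $O(D)$ time. For large $W$, a No instance is never accepted.

**Yes instances.** Suppose $B_j\subseteq A^*$, and consider time $t_j$ in the run containing both sets. An edge of age $a\le W$ has expired with probability at most $\max\{a-w,0\}/s\le a/W$. Each of the following three events has probability $1-o(1)$.

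1. *The edges leaving $A^*$ and the triggers of $B_j$ are all alive, as are at least half of the $gL$ leaf edges indexed by $B_j$.* These edges have age at most $7T$, so each has expired with probability $O(W^{-\gamma})$. Apply a union bound to the at most $2D$ edges of the first two kinds, and Markov's inequality to the leaf edges.

2. *All chains of $B_j$ are intact.* Their edges have age at most $\max\{w,\Lambda'\}$. If $w\ge\Lambda'$, none has expired. Otherwise the failure probability is at most $D\ell\cdot\Lambda'/W=3D^2\ell^2/W=o(1)$.

3. *All chains of earlier sets are broken.* Their edges have age at least $w+\Lambda-\Lambda'\ge w+\Lambda/2$. One such chain is intact with probability at most $\exp(-\ell\Lambda/(2s))\le\exp(-W^\gamma/2)$, and there are at most $W$ chains.

Assume all three events. Then $A^*$ has influence at least $gL/2$. The triggers of later sets have not arrived, so a set node $A$ can reach the leaves of $z_i$ only if $i\in A\cap B_j$. Its influence is therefore at most
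$$|A\cap B_j|\,L+L+2D+1\le(|A\cap B_j|+2)L.$$
Every other node has influence at most $3L$. Since $g\to\infty$, an output of ratio $\alpha$ must be a set node with $|A\cap B_j|\ge\alpha g/2-2\ge\alpha g/4$. So the reduction accepts with probability at least $2/3-o(1)$.

**Running time.** The number of runs is
$$O\Big(\frac{W^2}{LQ}\Big)=W^{4\gamma+o(1)}\,\frac sd.$$
Each run takes expected time $O(W^{2-\beta}d/s)$, which dominates the $W^{1+o(1)}$ time spent generating its stream and checking outputs. The total is $W^{2-\beta+4\gamma+o(1)}=O(W^{2-\beta/2})$. Truncating long executions and repeating a constant number of times gives a bounded-error algorithm that contradicts Lemma 1. ∎
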